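\documentclass[noinfoline,11pt]{imsart}

\usepackage{hyperref}
\usepackage[left=24mm, right=24mm, top=30mm, bottom=30mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,mathtools}

\newcommand{\hilbert}{{\mathbb{H}}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\hR}{\hat{\mathscr{R}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\hK}{\hat{\mathbf{K}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{On the optimal rates for spectral sums of the autocorrelation operator in functional autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Spectral sums in functional autoregression}

\begin{abstract}
The source condition of Caponera and Panaretos makes the autocorrelation operator $\rho$ of an autoregressive Hilbertian process trace class. We ask how well its spectral sums $\tr f(\rho)$, such as the power traces and the logarithm of the Fredholm determinant, can then be estimated. For a source element of Schatten class $p\in[2,\infty]$, and without spectral decay assumptions, the rate depends on $f$ only through the order $k$ of its zero at the origin. For a completely observed Gaussian process the minimax squared error is of exact order
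$$n^{-1+1/\{(3^k-1)(1+1/p)-1\}}.$$
Thus the parametric rate is never attained uniformly, but the loss in the exponent decreases geometrically in $k$. We also find the optimal rate when all that is available is a pair of autocovariance estimators of given accuracy, a setting which covers sparse and noisy sampling. Both rates are attained by Tikhonov regularization.
\end{abstract}

\begin{keyword}[class=AMS]
\kwd[Primary ]{62M10}
\kwd[; secondary ]{62R10, 62C20}
\end{keyword}

\begin{keyword}
\kwd{Fredholm determinant}
\kwd{functional time series}
\kwd{minimax rate}
\kwd{source condition}
\end{keyword}

\end{frontmatter}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Throughout, $\hilbert$ is an infinite-dimensional separable real Hilbert space, and $x\otimes y$ is the operator $z\mapsto\langle z,y\rangle x$. We study an ARH(1) process \cite{bosq}, that is, the stationary solution of
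$$
X_t=\rho X_{t-1}+\varepsilon_t,\qquad t\in\mathbb{Z},
$$
where the $\varepsilon_t$ are independent, identically distributed, centered and square integrable. Its autocovariances $\R_0=\E[X_0\otimes X_0]$ and $\R_1=\E[X_1\otimes X_0]$ satisfy
\begin{equation}\label{eq:basic}
\R_1=\rho\R_0,\qquad \rho\R_0\rho^*\le\R_0 .
\end{equation}
The first relation is the ill-posed equation from which $\rho$ is estimated. The second follows from stationarity and has no counterpart in functional regression.

Caponera and Panaretos \cite{CP} estimate $\rho$ under the source condition $\rho^*=\R_0w$, assuming nothing about the decay of the eigenvalues of $\R_0$. They observe \cite[Remark 1]{CP} that this condition forces $\rho$ to be trace class. Its eigenvalues $\mu_j$, counted with algebraic multiplicity, are then summable. For $f$ holomorphic near the spectrum with $f(0)=0$, one can therefore form the \emph{spectral sum}
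$$
\tr f(\rho)=\sum_j f(\mu_j).
$$
Such sums are unchanged by invertible linear transformations of the data, and the simplest ones have a direct meaning. If $\{\phi_j\}$ is an eigenbasis of $\R_0$, then
$$
\tr\rho^k=\sum_{j}\operatorname{Corr}\big(\langle X_{k},\phi_j\rangle,\langle X_0,\phi_j\rangle\big)
$$
is the total lag $k$ autocorrelation of the principal component scores. The choice $f(\mu)=\log(1-z\mu)$ gives the logarithm of the Fredholm determinant $\det(I-z\rho)$, which plays the part of the characteristic polynomial of the autoregression \cite{muriel}. How accurately can these quantities be estimated?

Earlier rates concern the operator itself or the forecasts it produces. If the autocovariances are estimated with squared Schatten norm error $\gamma_n$, the squared error for $\rho$ obtained in \cite{CP} is $\gamma_n^{1/4}$. For complete observations and a Hilbert--Schmidt $w$, a squared Hilbert--Schmidt error of order $n^{-1/2}$ is obtained in \cite{zhao}; see \cite{MMS} for general spectral regularization in operator regression. Trace norm consistency is studied in \cite{RA}, and minimax prediction in \cite{MR}. On the spectral side, \cite{KLNP} bounds the errors of individual eigenvalues of self-adjoint Koopman operators, and \cite{kolt} treats spectral sums of a covariance operator, a problem that involves no inversion. We know of no earlier rates for $\tr f(\rho)$ beyond those inherited from norm bounds on $\rho$.

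In this paper we determine the optimal rates, both in the framework of \cite{CP}, where the autocovariance estimators are arbitrary, and for a completely observed Gaussian process (Section \ref{sec:results}). They form an infinite hierarchy indexed by the order of the zero of $f$ at the origin, and from order two onwards they are faster than the operator rates just quoted. The hierarchy comes from the interaction of the source condition with the inequality in \eqref{eq:basic}. A direction of variance $\lambda$ is shrunk by $\rho$ by a factor of order $\lambda$ at least, so it can be strongly correlated with a direction at the next time only if the latter has variance $O(\lambda^3)$. Repeating this step produces the powers of three in the exponents.

\paragraph{Additional notation} We write $\|\cdot\|_p$ for the Schatten norms, $\|\cdot\|_\infty$ for the operator norm, and $q$ for the exponent conjugate to $p$. For a bounded operator $T$, the singular value $s_j(T)$ is the infimum of the norms of its restrictions to closed subspaces of codimension less than $j$. Recall that $s_{i+j-1}(TT')\le s_i(T)s_j(T')$. Operators are complexified when necessary. Constants in $\lesssim$ and $\asymp$ may depend on $f$ and on the fixed parameters $p,M,r,k,m$ below, but not on the process, the sample size or the regularization parameter.

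\section{Results}\label{sec:results}

Given estimators $\hR_0$ and $\hR_1$, the first one self-adjoint, we use the Tikhonov estimator of \cite{CP}, where it is denoted by $\hat\Phi_\alpha^*$:
$$
\hat\rho_\alpha=\hR_1\hK_\alpha,\qquad \hK_\alpha=(\hR_0^2+\alpha I)^{-1}\hR_0 .
$$
Fix $2\le p\le\infty$, $M>0$ and $0<r<1$.

\begin{condition}[Source condition]\label{cond}
The operator $\R_0$ is injective, $\tr\R_0\le1$, $\|\rho\|_\infty\le r$, and $\rho=w^*\R_0$ for some $w$ with $\|w\|_p\le M$.
\end{condition}

The bound on $\tr\R_0$ only fixes the scale of the data. We write $\mathcal{G}_p$ for the class of Gaussian processes satisfying Condition \ref{cond}. The function of interest is
$$
f(z)=\sum_{j\ge k}a_jz^j,\qquad k\ge1,
$$
with radius of convergence larger than $r$. Only the lower bounds require $a_k\neq0$. We set $\tr f(\hat\rho_\alpha)=0$ if $\|\hat\rho_\alpha\|_\infty$ is not smaller than this radius. Define
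$$
h_m=3^m\Big(1+\frac1p\Big)-\frac1p,\qquad g_k=(3^k-1)\Big(1+\frac1p\Big)-1=3h_{k-1}-2+\frac2p ,
$$
and the two exponents
$$
u_k=\frac34-\frac{3-2/p}{4h_{k-1}},\qquad v_k=1-\frac1{g_k}.
$$

The effective dimension $\tr\{\R_0(\R_0+\tau I)^{-1}\}$, which governs ridge regression \cite{CDV}, can be of order $1/\tau$ under Condition \ref{cond}. Our upper bounds rest on the fact that the part of the process which is predictable $m$ steps ahead has a much smaller dimension, of order at most $\tau^{-1/h_m}$.

\begin{proposition}\label{prop}
Assume Condition \ref{cond}. For $0<\tau\le1$ put
$$
S=(\R_0+\tau I)^{1/2},\qquad A=S^{-1}\rho S,\qquad d_m=\tau^{-1/h_m}.
$$
Then $\|A\|_\infty\le1$. Moreover, for each fixed $m\ge1$, uniformly in $j\ge m$,
$$
\|A^j\|_1\lesssim d_m\,r^j,\qquad \|A^j\|_2\lesssim d_m^{1/2}\,r^j,\qquad \|S^{-1}\rho^m\|_q\lesssim d_m^{3/2-1/p}.
$$
\end{proposition}

The first theorem applies to any observation scheme and needs no distributional assumption.

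\begin{theorem}\label{th:general}
Assume Condition \ref{cond}. Suppose that $\|\hR_0-\R_0\|_p^2$ and $\|\hR_1-\R_1\|_p^2$ are $\OP(\gamma_n)$, with $\gamma_n\to0$, and that $\|\hR_0\|_1=\OP(1)$. Then, for $\alpha_n=\gamma_n^{1/2}$,
$$
|\tr f(\hat\rho_{\alpha_n})-\tr f(\rho)|^2=\OP(\gamma_n^{u_k}).
$$
\end{theorem}

The bound on $\|\hR_0\|_1$ can always be arranged without changing $\gamma_n$. It suffices to replace $\hR_0$ by a self-adjoint operator of trace norm at most one whose $p$-distance from $\hR_0$ is within $\gamma_n^{1/2}$ of the smallest possible.

Now suppose that $X_0,\dots,X_n$ are observed, and take
\begin{equation}\label{eq:emp}
\hR_0=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_t,\qquad \hR_1=\frac1n\sum_{t=0}^{n-1}X_{t+1}\otimes X_t,\qquad \alpha_{n,k}=n^{-2h_{k-1}/g_k}.
\end{equation}
For $k\ge2$ our estimator is $\hat T_n=\tr f(\hat\rho_{\alpha_{n,k}})$. For $k=1$ we treat the linear term separately. Let $\ell=\lceil\log^2n\rceil$ and $N=\lfloor n/\ell\rfloor$. For $0\le i<\ell$, let $\hat\rho^{(i)}$ be the Tikhonov estimator with parameter $\alpha_{n,1}$ computed from the $N$ pairs $(X_t,X_{t+1})$ with $t=i,i+\ell,\dots,i+(N-1)\ell$. With $f_2(z)=f(z)-a_1z$, put
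$$
\hat T_n=\frac{a_1}{\ell}\sum_{i=0}^{\ell-1}\tr\hat\rho^{(i)}+\tr f_2(\hat\rho_{\alpha_{n,2}}).
$$
In the single case $(k,p)=(1,\infty)$, where $v_k=0$, take $\hat T_n=0$ instead.

\begin{theorem}\label{th:complete}
Uniformly over $\mathcal{G}_p$,
$$
|\hat T_n-\tr f(\rho)|^2=\OP(n^{-v_k}).
$$
\end{theorem}

Neither rate can be improved, even by a logarithmic factor.

\begin{theorem}\label{th:lower}
If $a_k\ne0$, there is $c_0>0$ such that the following hold.
\begin{itemize}
\item[(i)] For every sufficiently small $\gamma>0$, there are two processes in $\mathcal{G}_p$ with
$$
\R_0=\R_0',\qquad \|\R_1-\R_1'\|_p^2\le\gamma,\qquad |\tr f(\rho)-\tr f(\rho')|^2\ge c_0\gamma^{u_k}.
$$
\item[(ii)] For all sufficiently large $n$ and every estimator $T$ based on $X_0,\dots,X_n$,
$$
\sup_{\mathcal{G}_p}\mathbb{P}\big(|T-\tr f(\rho)|^2\ge c_0n^{-v_k}\big)\ge\frac14 .
$$
\end{itemize}
\end{theorem}

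\begin{remark}
The Fredholm determinant corresponds to $k=1$. For $0<|z|<1/r$, the minimax squared error for $\log\det(I-z\rho)$ is therefore of order $n^{-2/(p+2)}$. When $w$ is merely bounded, the trace and the determinant exist but have no uniformly consistent estimator, whereas $\tr\rho^2$ can be estimated with squared error $n^{-6/7}$.
\end{remark}

\begin{remark}
The infinite hierarchy is absent from diagonal models. If $\rho$ commutes with $\R_0$, then $A=\rho$ and $S^{-1}\rho=w^*\R_0S^{-1}$ has norm at most $M$. The bounds of Proposition \ref{prop} then hold with $1$ in place of $d_m$, the last one for $m\ge2$. The proof of Theorem \ref{th:complete}, with $\alpha=n^{-2/3}$, gives the squared error $\OP(n^{-1})$ for every $k\ge3$.
\end{remark}

\begin{remark}
The range $p\ge2$ is the one used in the examples of \cite{CP}. For $1\le p<2$ our upper bounds for $p=2$ still apply, but we do not determine the optimal rates. We also do not know the weakest distributional assumption under which Theorem \ref{th:complete} holds.
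\end{remark}

We close this section with the two sampling schemes considered in \cite{CP}.

\begin{example}[Complete Observation]
The first exponents are as follows.
$$
\begin{array}{c|cccc|cccc}
 & u_1&u_2&u_3&u_k& v_1&v_2&v_3&v_k\\ \hline
p=2 & 1/4&5/8&37/52&3/4-1/(3^k-1) & 1/2&10/11&37/38&1-2/(3^{k+1}-5)\\
p=\infty & 0&1/2&2/3&(3/4)(1-3^{1-k}) & 0&6/7&24/25&1-1/(3^k-2)
\end{array}
$$
For $p=2$, the operator bounds of \cite{CP} and \cite{zhao} give $\tr\rho^2$ with squared errors $n^{-1/4}$ and $n^{-1/2}$. The optimal order is $n^{-5/8}$ if one uses only that $\gamma_n=n^{-1}$, and $n^{-10/11}$ if one uses the Gaussian sample itself.
\end{example}

\begin{example}[Sparse/Noisy Observation]
Let $\hilbert$ be $L^2$ of the circle, and let each curve have Sobolev smoothness $\beta>1$ and be measured with noise at $J$ random points. Under the assumptions of \cite{CFSP}, the autocovariances can be estimated with squared Hilbert--Schmidt error $\gamma_n=(nJ/\log n)^{-2\beta/(2\beta+1)}+n^{-1}$. Theorem \ref{th:general} then yields the squared error
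$$
\OP\Big(\big(\log n/(nJ)\big)^{2\beta u_k/(2\beta+1)}+n^{-u_k}\Big).
$$
This is the best rate that follows from $\gamma_n$ alone. We do not claim that it is minimax for the sparse experiment.
\end{example}

\section{Proofs of formal statements}

We abbreviate $\R_0$ to $R$ and denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. Thus $\sum_j\lambda_j\le1$, $\lambda_j\le1/j$ and $\|\rho\|_1\le M$. Since $h_0=1$ and $h_{m+1}=3h_m+2/p$, we have
\begin{equation}\label{eq:d}
d_0=1/\tau,\qquad 1\le d_{m+1}\le d_m^{1/3}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop}]
By \eqref{eq:basic} and $\|\rho\|_\infty\le1$ we have $\rho S^2\rho^*\le S^2$, so $\|A\|_\infty\le1$. In the same way,
\begin{equation}\label{eq:CM}
\|(R+tI)^{-1/2}\rho R^{1/2}\|_\infty\le1,\qquad t>0 .
\end{equation}
This is the discrete-time form of the contractivity of an Ornstein--Uhlenbeck drift semigroup on the Cameron--Martin space \cite{CMG}. We combine it with the source condition through the splitting familiar from real interpolation.

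\emph{Step 1: singular values of $U_m=S^{-1}\rho^m$.} Fix $j\ge1$ and put $\omega=j^{-1/p}$. There is a closed subspace $V$, of codimension at most $j-1$, on which $\|w^*y\|\le M\omega\|y\|$. Write $|x|_t=\|(R+tI)^{-1/2}x\|$, and let $P_t$ be the spectral projection of $R$ for $[0,t]$. Suppose that $RP_tx\in V$. Applying \eqref{eq:CM} to $(I-P_t)x$ and the source condition to $P_tx$, we get
\begin{equation}\label{eq:cube}
|\rho x|_{\omega^2t^3}\le\|R^{-1/2}(I-P_t)x\|+\frac{M\omega t\,\|P_tx\|}{(\omega^2t^3)^{1/2}}\le\sqrt2\,(1+M)\,|x|_t .
\end{equation}
Set $t_i=\omega^{-1}(\omega\tau)^{3^{i-m}}$, so that $t_{i+1}=\omega^2t_i^3$ and $t_m=\tau$. The conditions $RP_{t_i}\rho^ix\in V$, $0\le i<m$, define a subspace of codimension at most $m(j-1)$. On this subspace, $m$ applications of \eqref{eq:cube} give
$$
\|U_mx\|=|\rho^mx|_{t_m}\lesssim|x|_{t_0}\le t_0^{-1/2}\|x\| .
$$
Hence $s_{m(j-1)+1}(U_m)\lesssim t_0^{-1/2}$. Replacing $j$ by $\lceil j/m\rceil$, we obtain
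\begin{equation}\label{eq:sigma}
s_j(U_m)\lesssim\sigma_m(j):=\tau^{-3^{-m}/2}\,j^{-(1-3^{-m})/(2p)} .
\end{equation}
This also holds, trivially, for $m=0$.

\emph{Step 2: summation.} Let $m\ge1$ and $d=d_m$. Substituting $\tau=d^{-h_m}$ gives
$$
\sigma_m(d)=d^{1/2},\qquad \sigma_{m-1}(d)\,d^{-1/p}=d^{3/2}.
$$
We have $U_m=U_{m-1}w^*R$ and $A^m=U_{m-1}w^*(RS)$. For $j\ge d$, the product inequality for singular values, \eqref{eq:sigma} and $\tau\le1/d$ therefore yield
$$
s_{3j-2}(U_m)\lesssim d^{3/2}\lambda_j,\qquad s_{3j-2}(A^m)\lesssim d^{3/2}\lambda_j(\lambda_j+\tau)^{1/2}\lesssim d\lambda_j .
$$
For $j\le3d$ we use $s_j(A^m)\le1$ and $s_j(U_m)\lesssim d^{1/2}(d/j)^{1/4}$, the latter by \eqref{eq:sigma} and $p\ge2$. Since $q\le2$ and $\sum_{j\ge d}\lambda_j^q\le d^{1-q}$, it follows that
$$
\|A^m\|_1\lesssim d,\qquad \|U_m\|_q^q\lesssim d^{q/2+1}+d^{3q/2}d^{1-q}\lesssim d^{q/2+1}.
$$
As $1/2+1/q=3/2-1/p$, this proves the bound on $U_m$.

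For $j\in\{m,m+1\}$ we have $\|A^j\|_2^2\le\|A^j\|_1\lesssim d_m$, because $A$ is a contraction. For $j\ge m+2$, by \eqref{eq:d},
$$
\|A^j\|_2\le\|A^j\|_1\le\|U_{m+1}\|_\infty\|\rho^{j-m-1}\|_1\|S\|_\infty\lesssim d_{m+1}^{3/2}\,r^j\le d_m^{1/2}r^j .
$$
The remaining two bounds follow.
\end{proof}

The two upper bounds share some notation and identities. Put $\tau=\sqrt\alpha$, drop the index $\alpha$, and let
$$
E=\hR_0-R,\qquad \Delta=\hR_1-\rho\hR_0,\qquad \hat G=(\hR_0+\mathrm{i}\tau I)^{-1}.
$$
Then
$$
\hK=\hat G^*\hR_0\hat G=\tfrac12(\hat G+\hat G^*),\qquad \hat Q:=I-\hR_0\hK=\tau^2\hat G^*\hat G=\tfrac{\mathrm{i}\tau}2(\hat G-\hat G^*),
$$
and the estimation error is
$$
D:=\hat\rho-\rho=\Delta\hK-\rho\hat Q .
$$
We write $G,\K,Q$ for the same operators built from $R$ in place of $\hR_0$, and we set
$$
b_k=\tau^{3/2}d_{k-1}^{3/2-1/p}.
$$
In particular, $b_1=\tau^{1/p}$ and $b_2=\tau^{1+2/(3p+2)}$. Since $\|GS\|_\infty\le(2/\tau)^{1/2}$, Proposition \ref{prop} gives
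\begin{equation}\label{eq:G}
\tau^2\|G\rho^{k-1}\|_q\lesssim b_k,\qquad k\ge2 .
\end{equation}

Suppose that $\|E\|_\infty\le\tau$. The resolvent identity gives $\hat G=FG$, where $F=I-\hat GE$ has norm at most $2$. Hence $\rho\hat Q=\tau^2w^*(RG^*)F^*FG$. Now $\|RG^*\|_\infty\le1$, $\|G\|_\infty\le1/\tau$, and $\|RG^*\|_q^q\le\sum_j\min(1,\lambda_j/\tau)\le1/\tau$. Using H\"older's inequality, with \eqref{eq:G} if $k\ge2$ and with the last of these bounds if $k=1$, we obtain
\begin{equation}\label{eq:bias}
\|\rho\hat Q\|_\infty\lesssim\tau,\qquad \|\rho\hat Q\rho^{k-1}\|_1\lesssim b_k\qquad\text{whenever }\|E\|_\infty\le\tau .
\end{equation}

Finally, fix $\bar r\in(r,1)$ smaller than the radius of convergence of $f$. If $\hat\rho$ is trace class and $\|\hat\rho\|_\infty\le\bar r$, two applications of the identity $\hat\rho^j=\rho^j+\sum_{a+b=j-1}\rho^aD\hat\rho^b$ give
\begin{equation}\label{eq:taylor}
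\tr f(\hat\rho)-\tr f(\rho)=\tr\{Df'(\rho)\}+a_2\tr D^2+\sum_{j\ge3}a_j\sum_{a+b+c=j-2}\tr(\rho^aD\rho^bD\hat\rho^c).
\end{equation}
Here $a_2=0$ if $k\ge3$, and $f'(\rho)$ is $\rho^{k-1}$ times an operator of bounded norm.

\begin{proof}[Proof of Theorem \ref{th:general}]
We have $\tau=\gamma_n^{1/4}$ and $\Delta=(\hR_1-\R_1)-\rho E$. Thus $\|\Delta\|_p=\OP(\tau^2)$, and $\|E\|_\infty\le\tau$ with probability tending to one. On this event,
$$
\|\hK\|_\infty\le\tau^{-1},\qquad \|\hK\|_q\le\tau^{-1}(\|\hR_0\|_1/\tau)^{1/q},
$$
and $\|\hK\rho^{k-1}\|_q\le2\|G\rho^{k-1}\|_q$ for $k\ge2$, because $\hK=(\hat G^*\hR_0)FG$. Together with \eqref{eq:G} and \eqref{eq:bias}, this gives
$$
\|D\|_\infty=\OP(\tau),\qquad\|D\|_1=\OP(\tau^{1/p}),\qquad\|D\rho^{k-1}\|_1=\OP(b_k).
$$
In particular, \eqref{eq:taylor} applies with probability tending to one, and its first term is $\OP(b_k)$. The second term occurs only if $k\le2$. It is $\OP(\tau^{1+1/p})$, and $\tau^{1+1/p}\le b_2\le b_1$. The third term is at most
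$$
\|D\|_\infty^2(\|\rho\|_1+\|\hat\rho\|_1)\sum_{j\ge3}j^2|a_j|\bar r^{\,j-3}=\OP(\tau^2),
$$
and $\tau^2\le b_k$. Since $b_k^2=\gamma_n^{u_k}$, the theorem follows.
\end{proof}

We use two facts on Gaussian sample covariances. First, let $\hat\Sigma$ be the sample covariance of $n$ independent centered Gaussian elements whose covariance $\Sigma$ satisfies $\|\Sigma\|_\infty\le1$ and $\tr\Sigma\le1/\tau$. By \cite[Theorem 4]{KL},
\begin{equation}\label{eq:KL}
\E\|\hat\Sigma-\Sigma\|_\infty\lesssim(n\tau)^{-1/2}+(n\tau)^{-1}.
\end{equation}
Second, let $(Y_t)$ be centered, stationary and Gaussian, with autocovariances $\Sigma_j$. Isserlis' formula gives $\E\langle Y_j,Y_0\rangle^2=\|\Sigma_0\|_2^2+(\tr\Sigma_j)^2+\tr\Sigma_j^2$, and hence
\begin{equation}\label{eq:iss}
\E\Big\|\frac1n\sum_{t=0}^{n-1}Y_t\otimes Y_t-\Sigma_0\Big\|_2^2\le\frac4n\sum_{j\ge0}\|\Sigma_j\|_1^2 .
\end{equation}

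\begin{proof}[Proof of Theorem \ref{th:complete}]
All probabilistic bounds below are uniform over $\mathcal{G}_p$. Let $\tau=\alpha_{n,k}^{1/2}$, $d=d_{k-1}=n^{1/g_k}$ and $\eta=(n\tau)^{-1/2}$. Then $n=\tau^{-3}d^{-2+2/p}$, so that
$$
b_k^2=d/n=n^{-v_k},\qquad\eta=\tau d^{1-1/p}.
$$
We must show that the error is $\OP(b_k)$.

\emph{Step 1: change of coordinates.} Put $Z_t=S^{-1}X_t$ and $\zeta_t=S^{-1}\varepsilon_t$, so that $Z_{t+1}=AZ_t+\zeta_{t+1}$. The covariance of $Z_t$ and the covariance $\Gamma$ of $\zeta_t$ both have norm at most $1$ and trace at most $1/\tau$. Define
$$
V_t=\sum_{s=0}^{t-1}\zeta_{s+1}\otimes Z_s,\quad \tilde\Delta=S^{-1}\Delta S^{-1}=\frac{V_n}n,\quad \tilde E=S^{-1}ES^{-1},\quad \hat L=S\hK S,\quad L=S\K S .
$$
For deterministic $T$, the sum $\tr(\tilde\Delta T)=n^{-1}\sum_t\langle T\zeta_{t+1},Z_t\rangle$ has orthogonal terms. Therefore
\begin{equation}\label{eq:var}
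\E|\tr(\tilde\Delta T)|^2\le\|T\|_2^2/n .
\end{equation}
We have $\|SGS\|_\infty\le\sqrt2$, so $\|L\|_\infty\le\sqrt2$ and $\|L\|_1\le2/\tau$. Also $S\hat GS=(I+SGS\tilde E)^{-1}SGS$. The formulas for $\hK$ and $\hat Q$, together with $\|\tau S^{-2}\|_\infty\le1$, show that whenever $\|\tilde E\|_\infty\le1/2$,
\begin{equation}\label{eq:pert}
\|S\hat GS\|_\infty\lesssim1,\qquad\|\hat L-L\|_\infty+\|S^{-1}(\hat Q-Q)S\|_\infty\lesssim\|\tilde E\|_\infty,\qquad\|\hat L\|_1\lesssim\tau^{-1}\tr\hR_0 .
\end{equation}

In Steps 2--5 we assume $k\ge2$. Then $d\le d_1\le\tau^{-1/3}$, which gives
\begin{equation}\label{eq:rel}
\tau\le\eta\le\tau d_1\le\tau^{2/3},\qquad \eta^2d_1/b_k=\tau^{1/2}d^{1/2-1/p}d_1\le1 .
\end{equation}
By \eqref{eq:iss}, $\|E\|_2=\OP(n^{-1/2})$, and $n^{-1/2}=\eta\tau^{1/2}=o(\tau)$. Thus \eqref{eq:bias} applies with probability tending to one.

\emph{Step 2: concentration.} We claim that
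\begin{equation}\label{eq:conc}
\max_{t\le n}\|V_t\|_\infty=\OP(n\eta),\qquad\|\tilde E\|_\infty=\OP(\eta).
\end{equation}
We use the Gaussian smoothing argument of \cite{CG}. For $x,y\in\hilbert$,
$$
\mathcal{M}_t(x,y)=\exp\Big\{\eta\langle V_ty,x\rangle-\frac{\eta^2}2\langle\Gamma x,x\rangle\sum_{s=0}^{t-1}\langle Z_s,y\rangle^2\Big\}
$$
is a martingale of mean one. Let $\Pi$ be an orthogonal projection of finite rank, and integrate $(x,y)$ against $\mathcal{N}(0,\tau\Pi)\otimes\mathcal{N}(0,\tau\Pi)$. By Doob's inequality, the resulting martingale stays below $e^{1/\tau}$ with probability at least $1-e^{-1/\tau}$. Shifting the two Gaussian measures by unit vectors $x,y$ in the range of $\Pi$ costs a Kullback--Leibler divergence of $1/\tau$. On the above event, Jensen's inequality under the shifted measure therefore gives, for all such $x,y$ and all $t\le n$,
$$
\eta\langle V_ty,x\rangle\le\frac2\tau+\frac{\eta^2}2\big(\langle\Gamma x,x\rangle+\tau\tr\Gamma\big)\sum_{s=0}^{n-1}\big(\langle Z_s,y\rangle^2+\tau\|Z_s\|^2\big).
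$$
Use $1/\tau=n\eta^2$ and let $\Pi$ increase to $I$, so that $\|\Pi V_t\Pi\|_\infty$ increases to $\|V_t\|_\infty$. With probability at least $1-e^{-1/\tau}$,
\begin{equation}\label{eq:V}
\max_{t\le n}\|V_t\|_\infty\le n\eta\,\big(3+\tr\hR_0+\|\tilde E\|_\infty\big).
\end{equation}
Next, let $\hat\Gamma$ be the sample covariance of $\zeta_1,\dots,\zeta_n$. The recursion for $Z_t$ gives
$$
\tilde E=A\tilde EA^*+(\hat\Gamma-\Gamma)+\frac1n(Z_0\otimes Z_0-Z_n\otimes Z_n)+\tilde\Delta A^*+A\tilde\Delta^* .
$$
The lag $j$ autocovariance of $(AZ_t)$ has trace norm at most $\|A^{j+1}\|_1\lesssim d_1r^j$. By \eqref{eq:iss}, the first term is thus $\OP(d_1n^{-1/2})=\OP(\eta)$ in norm. The second is $\OP(\eta)$ by \eqref{eq:KL}, and the third is $\OP(\eta^2)$. Since $\E\tr\hR_0\le1$, \eqref{eq:V} yields $\|\tilde E\|_\infty\le\OP(\eta)+2\eta\|\tilde E\|_\infty$. As $\eta\to0$, this proves \eqref{eq:conc}.

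Now set
$$
B=S^{-1}DS=\tilde\Delta\hat L-AS^{-1}\hat QS,\qquad B_0=\tilde\Delta L-AQ .
$$
The source condition gives $\|AQ\|_\infty\le M\tau^{-1/2}\|RSQ\|_\infty\le2M\tau$. Combining this with $\|A\|_1\lesssim d_1$ and \eqref{eq:pert}--\eqref{eq:conc}, we find
\begin{equation}\label{eq:B}
\|B\|_\infty+\|B_0\|_\infty=\OP(\eta),\qquad\|B\|_1+\|B_0\|_1=\OP(\eta/\tau+d_1)=\OP(d_1).
\end{equation}
In particular $\|D\|_\infty=\OP(\eta\tau^{-1/2})=\OP(\tau^{1/6})$, so \eqref{eq:taylor} applies with probability tending to one. We bound its three terms in turn, using the invariance of the trace under conjugation by $S$.

\emph{Step 3: the linear term.} By Proposition \ref{prop} with $m=k-1$, we have $\|f'(A)\|_1\lesssim d$ and $\|f'(A)\|_2\lesssim d^{1/2}$. Write
$$
\tr\{Df'(\rho)\}=\tr\{\tilde\Delta Lf'(A)\}+\tr\{\tilde\Delta(\hat L-L)f'(A)\}-\tr\{\rho\hat Qf'(\rho)\}.
$$
The first summand is $\OP((d/n)^{1/2})$ by \eqref{eq:var}. The second is $\OP(\eta^2d)$ by \eqref{eq:pert} and \eqref{eq:conc}. The third is $\OP(b_k)$ by \eqref{eq:bias}. In view of \eqref{eq:rel}, all three are $\OP(b_k)$.

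\emph{Step 4: the quadratic term.} It occurs only for $k=2$, when $d=d_1$. We have $\tr D^2-\tr B_0^2=\tr\{(B-B_0)(B+B_0)\}$, where
$$
B-B_0=\tilde\Delta(\hat L-L)-AS^{-1}(\hat Q-Q)S .
$$
The first operator on the right has operator norm $\OP(\eta^2)$, and the second has trace norm $\OP(\eta d_1)$. By \eqref{eq:B}, $\tr D^2-\tr B_0^2=\OP(\eta^2d_1)=\OP(b_2)$. Next,
$$
\tr B_0^2=\tr(\tilde\Delta L\tilde\Delta L)-2\tr(\tilde\Delta LAQ)+\tr(\rho Q\rho Q).
$$
The last two terms are $\OP(b_2)$, by \eqref{eq:var} and by \eqref{eq:bias} with $E=0$, respectively. The first equals
$$
\frac1{n^2}\sum_{t=0}^{n-1}\langle LZ_t,\zeta_{t+1}\rangle^2+\frac2{n^2}\sum_{t=0}^{n-1}\langle LV_t^*LZ_t,\zeta_{t+1}\rangle .
$$
The first part has expectation at most $2\eta^2$. In the second, insert the indicators of the events $\{\|V_t\|_\infty\le Cn\eta\}$. By \eqref{eq:conc}, this changes nothing outside an event whose probability is small when $C$ is large. The summands are martingale differences, so the modified part has second moment $\lesssim n^{-4}\cdot n\cdot(Cn\eta)^2/\tau=C^2\eta^4$. Hence $\tr D^2=\OP(b_2)$.

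\emph{Step 5: the remainder.} With $\hat A=A+B$, the traces in the last term of \eqref{eq:taylor} are $\tr(A^aBA^bB\hat A^c)$, where $a+b+c=j-2\ge1$. For $3\le j\le5$, measure one factor $A$ or $\hat A$ in trace norm and all other factors in operator norm. By \eqref{eq:B}, each such trace is $\OP(\eta^2d_1)$.

For larger $j$ we need geometric decay. By Proposition \ref{prop}, $\|A^i\|_\infty\le\Lambda r^i$ for all $i\ge0$, with $\Lambda\asymp d_2^{1/2}$. Expanding $(A+B)^i$ gives $\|\hat A^i\|_\infty\le\Lambda(r+\Lambda\|B\|_\infty)^i$. Since $\Lambda\eta\to0$, with probability tending to one this is at most $\Lambda\bar r^{\,i}$ for all $i$. Moreover, as $\eta d_1\le1$,
$$
\|A^2\|_1+\|\hat A^2\|_1=\OP(d_2+\eta d_1)=\OP(d_2).
$$
If $j\ge6$, one of $a,b,c$ is at least $2$, and we measure a factor $A^2$ or $\hat A^2$ in trace norm. The sum over $j\ge6$ is then at most
$$
\OP(\Lambda^3d_2\eta^2)\sum_{j\ge6}j^2|a_j|\bar r^{\,j-4}=\OP(d_2^{5/2}\eta^2)=\OP(d_1\eta^2),
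$$
by \eqref{eq:d}. With \eqref{eq:rel}, this proves the theorem for $k\ge2$.

\emph{Step 6: the case $k=1$.} If $p=\infty$, the claim follows from $|\tr f(\rho)|\lesssim\|\rho\|_1\le M$. Let $p<\infty$, so that $b_1=\eta=\tau^{1/p}=n^{-1/(p+2)}$. The function $f_2$ is covered by the case $k=2$, and $v_2>v_1$. It remains to bound the average, over the $\ell$ subsamples, of
\begin{equation}\label{eq:sub}
\tr\hat\rho^{(i)}-\tr\rho=\tr(\Delta\hK)-\tr(\rho\hat Q).
\end{equation}
Here $\Delta=N^{-1}\sum\varepsilon_{t+1}\otimes X_t$ and $\hR_0=N^{-1}\sum X_t\otimes X_t$, the sums running over subsample $i$.

In these two sums, replace $X_t$ by $X_t'=\sum_{j=0}^{\ell-2}\rho^j\varepsilon_{t-j}$. The expected trace norms of the changes in $\Delta$ and $\hR_0$ are $O(r^\ell)$. Also $\E\|\Delta\|_1\le1$, and $\hat G$ is a Lipschitz function of $\hR_0$ with constant $\tau^{-2}$. So the right side of \eqref{eq:sub} changes by $\OP(\ell^2\tau^{-2}r^\ell)=o_{\mathbb{P}}(\eta)$, simultaneously for all $i$. We keep the same notation for the modified operators and put $Z_t'=S^{-1}X_t'$.

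Within one subsample, the $X_t'$ are independent of each other and of all the $\varepsilon_{t+1}$ of that subsample. Their covariance $R'$ satisfies $R'\le R$ and $\|R-R'\|_\infty\le r^{2\ell-2}$. By \eqref{eq:KL}, $\E\|\tilde E\|_\infty\lesssim\eta\ell^{1/2}$. Hence the events $\Omega_i=\{\|\tilde E\|_\infty\le\eta\ell^2\}$, one for each subsample, all hold with probability $1-O(\ell^{-1/2})$. Since $\eta\ell^2\to0$, \eqref{eq:pert} applies on them. Write the right side of \eqref{eq:sub} as
$$
\tr(\tilde\Delta L)+\tr\{\tilde\Delta(\hat L-L)\}-\tr(\rho\hat Q).
$$
The average of the first term over $i$ is $(N\ell)^{-1}\sum_{t<N\ell}\langle L\zeta_{t+1},Z_t'\rangle$. Its summands are orthogonal, so its second moment is $\lesssim1/(n\tau)=\eta^2$. For the second term, condition on the $X_t'$ of subsample $i$, which determine $\hat L$ and $\Omega_i$. This gives
$$
\E\big[\mathbf{1}_{\Omega_i}|\tr\{\tilde\Delta(\hat L-L)\}|^2\big]\lesssim\frac{\eta^2\ell^4}{N\tau}\lesssim\eta^4\ell^5=o(\eta^2).
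$$
For the third term, $1\le q\le2$ implies $\|RS^{-1}\|_q^q\le\sum_j\lambda_j(\lambda_j+\tau)^{q/2-1}\le\tau^{q/2-1}$. Thus, on $\Omega_i$,
$$
\|\rho\hat Q\|_1\le M\tau\|RS^{-1}\|_q\|S\hat GS\|_\infty\|S^{-1}\|_\infty\lesssim\tau^{1/p}=\eta .
$$
The average of \eqref{eq:sub} is therefore $\OP(b_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We build a chain of $k$ blocks along which the variance is cubed, as in \eqref{eq:cube}, and compare the open chain with the closed one.

Let $c=\min\{M/k,\,r,\,1/(2k)\}$ and let $d$ be a large integer. Choose mutually orthogonal subspaces $\hilbert_0,\dots,\hilbert_{k-1}$, each identified with $\mathbb{R}^d$, and put
$$
\omega=cd^{-1/p},\qquad\nu_0=c/d,\qquad\nu_{i+1}=4\omega^2\nu_i^3 .
$$
The $\nu_i$ decrease. Since $2\omega\nu_{i+1}=(2\omega\nu_i)^3$, we have $\nu_{k-1}\asymp d^{-h}$, where $h=h_{k-1}$.

Let $R$ equal $\nu_iI$ on $\hilbert_i$, and let it equal an injective covariance operator of trace $1/2$ on the orthogonal complement of the blocks. For $\theta\in\{0,1\}$, let $\rho_\theta$ map $\hilbert_i$ to $\hilbert_{i+1}$ as $\omega\nu_iI$ for $i<k-1$, map $\hilbert_{k-1}$ to $\hilbert_0$ as $\theta\omega\nu_{k-1}I$, and vanish on the complement. Then $\tr R\le1$, $\|\rho_\theta\|_\infty\le c^2\le r$, and $\rho_\theta=w_\theta^*R$ with $\|w_\theta\|_p\le\omega(kd)^{1/p}\le M$.

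Rescale each block to have identity covariance. The links $\hilbert_i\to\hilbert_{i+1}$ then have coefficient $\omega\nu_i(\nu_i/\nu_{i+1})^{1/2}=1/2$. The closing link has coefficient $\theta\kappa$, where
$$
\kappa=\omega\nu_{k-1}^{3/2}\nu_0^{-1/2}\asymp d^{1/2-1/p-3h/2},\qquad\kappa\le\tfrac14 .
$$
Consequently $R-\rho_\theta R\rho_\theta^*$ is block diagonal and at least $\frac34R$. Gaussian innovations with this covariance define a process in $\mathcal{G}_p$ with $\R_0=R$, for both values of $\theta$.

The operator $\rho_0$ is nilpotent, so $\tr f(\rho_0)=0$. On the sum of the blocks, $\rho_1^k=2^{1-k}\kappa I$, and $\tr\rho_1^j=0$ unless $k$ divides $j$. Since $a_k\neq0$ and $\kappa\to0$ as $d\to\infty$,
\begin{equation}\label{eq:sep}
|\tr f(\rho_1)-\tr f(\rho_0)|^2=\Big|kd\sum_{l\ge1}a_{kl}(2^{1-k}\kappa)^l\Big|^2\asymp d^2\kappa^2\asymp d^{3-2/p-3h}=d^{1-g_k}.
\end{equation}

For (i), note that $\|(\rho_1-\rho_0)R\|_p^2=c^2\nu_{k-1}^4\asymp d^{-4h}$. This is at most $\gamma$ if $d=\lceil C\gamma^{-1/(4h)}\rceil$ with a large constant $C$. Then \eqref{eq:sep} is of order $\gamma^{u_k}$.

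For (ii), let $\mathbb{P}_\theta$ be the law of $(X_0,\dots,X_n)$. The initial distributions agree. Given the past, the blocks and the complement are independent, and only the law of block $0$ depends on $\theta$. After rescaling, that law is $\mathcal{N}(\theta\kappa y,(1-\theta\kappa^2)I_d)$, where $y$ is the previous value of block $k-1$ and is standard normal. By the chain rule for the Kullback--Leibler divergence,
$$
\operatorname{KL}(\mathbb{P}_1\|\mathbb{P}_0)=-\frac{nd}2\log(1-\kappa^2)\le nd\kappa^2\lesssim nd^{-g_k}.
$$
Take $d=\lceil Cn^{1/g_k}\rceil$, with $C$ so large that the divergence is at most $1/2$. By Pinsker's inequality, every test between $\mathbb{P}_0$ and $\mathbb{P}_1$ errs with probability at least $1/4$ under one of them. The separation \eqref{eq:sep} is of order $n^{-v_k}$, and the usual reduction from estimation to testing \cite[Chapter 2]{tsy} gives (ii).
\end{proof}

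\begin{thebibliography}{99}

\bibitem{bosq} Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer, New York.

\bibitem{CFSP} Caponera, A., Fageot, J., Simeoni, M. and Panaretos, V. M. (2022). Functional estimation of anisotropic covariance and autocovariance operators on the sphere. \emph{Electron. J. Stat.} \textbf{16} 5080--5148.

\bibitem{CP} Caponera, A. and Panaretos, V. M. (2022). On the rate of convergence for the autocorrelation operator in functional autoregression. \emph{Statist. Probab. Lett.} \textbf{189} 109575.

\bibitem{CDV} Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} \textbf{7} 331--368.

\bibitem{CG} Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

\bibitem{CMG} Chojnowska-Michalik, A. and Goldys, B. (1996). Nonsymmetric Ornstein--Uhlenbeck semigroup as second quantized operator. \emph{J. Math. Kyoto Univ.} \textbf{36} 481--498.

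\bibitem{kolt} Koltchinskii, V. (2024). Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

\bibitem{KL} Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} \textbf{23} 110--133.

\bibitem{KLNP} Kostic, V. R., Lounici, K., Novelli, P. and Pontil, M. (2023). Sharp spectral rates for Koopman operator learning. \emph{Adv. Neural Inf. Process. Syst.} \textbf{36}.

\bibitem{MR} Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

\bibitem{MMS} Mollenhauer, M., M\"ucke, N. and Sullivan, T. J. (2022). Learning linear operators: infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875.

\bibitem{muriel} Muriel, N. (2015). The functional AR(1) process with a unit root. arXiv:1512.01844.

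\bibitem{RA} Ruiz-Medina, M. D. and \'Alvarez-Li\'ebana, J. (2018). A note on strong-consistency of componentwise ARH(1) predictors. arXiv:1808.04872.

\bibitem{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem{zhao} Zhao, Y. (2026). Functional autoregression without truncation: a continuous-regularization approach. arXiv:2604.25205.

\end{thebibliography}
\end{document}
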